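# Detectability of Byzantine Attacks by Two Untrusted Relays Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends i.i.d. symbols to a destination through two untrusted relays over finite memoryless channels. The destination has no key and no clean reference. Cao, Wong, Lv, Gao and Yang showed that a single-letter condition, non-manipulability, characterizes the detectability of a restricted family of attacks, and that a common reordering by both relays is never detectable. We ask which networks can detect every attack up to such a reordering, when the relays may agree on a strategy in advance. We prove that this question is undecidable for non-manipulable networks with rational probabilities, with the alphabets as part of the input. No algorithm separates the networks in which every substantial attack is detectable with exponentially small errors from those having a substantial attack that leaves the output law unchanged. The optimal detection exponent cannot be approximated either. These results follow from a universality theorem: every finite presentation of a group yields a network whose undetectable attacks are exactly the finite actions of that group, up to reordering. The correspondence is robust and extends to tiling problems.

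## I. Introduction

A relay that is asked to forward symbols can alter them instead. Physical-layer detection tries to expose such Byzantine attacks from the statistics of the received signal, without a shared key. Its basic problem is to tell, from the channel probabilities, whether a network permits this.

The problem is well understood when some observation is trusted. Graves and Wong [2] characterized detectability for one untrusted relay by a condition that a linear program can check. Coding schemes for one untrusted relay appear in [3], [4], and arbitrary attacks are treated in [5] using secured side information. Related conditions for multi-user systems with Byzantine users are surveyed in [6].

Cao et al. [1] removed the trusted observation. In their network, everything that the destination sees has passed through two untrusted relays. They proved that non-manipulability is necessary and sufficient for detecting the attacks whose joint conditional type asymptotically factors. They also showed that relays applying the same permutation cannot be detected. This leaves open which condition characterizes detectability once the restriction on attacks is removed and the unavoidable common permutation is disregarded.

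We show that no checkable condition does. The contributions are as follows.

1. For non-manipulable networks with rational probabilities and arbitrary finite alphabets, detectability up to reordering is undecidable, and its error exponent cannot be approximated (Theorem 1).
2. From any finite system of equations in permutations we construct a network whose perfectly undetectable attacks are precisely the solutions, up to reordering. Attacks that escape exponentially reliable detection correspond to approximate solutions (Theorem 2).
3. The main tool is a rigidity theorem for a source built from oblivious-transfer correlations. It remains valid on events of exponentially small probability, provided the exponent is small enough (Proposition 1).

Groups and tilings have been used to prove undecidability in network coding [7], [8], for limits of entropy functions [9], and for nonlocal games [10]. Uncomputability is also known for some capacities [11], [12], and for detecting jamming when the channel entries are computable reals [13]. Those results concern different models. Here the topology is fixed, there are only two classical adversaries, and the input is a pair of rational matrices. The results closest to Proposition 1 are the junta theorems for secure non-interactive simulation [14], [15]. They assume a privacy condition, which our relays need not satisfy.

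Section II gives the model and Section III the main results. Section IV constructs the networks, Section V gives examples, and Section VI concludes. Appendices A and B prove the propositions and the theorems, respectively.

## II. System Model

### A. Notation

Logarithms are natural and $[n]=\{1,\dots,n\}$. Entropy, mutual information and relative entropy are $H$, $I$ and $D$. The letter of a sequence $X^n$ at time $i$ is $X(i)$. For two sequences, $d(\cdot,\cdot)$ is the fraction of times at which they differ. We use the standard bound
$$Q(\mathcal E)\log\frac1{P(\mathcal E)}\le D(Q\|P)+\log2 \tag{1}$$
for any event $\mathcal E$.

### B. Channel Model

As in [1], the source emits an i.i.d. sequence $X^n$. The relays receive $U=(U_1^n,U_2^n)$, which is i.i.d. with law $P_{U_1,U_2}$. They send $V=(V_1^n,V_2^n)$, over the same alphabets, through a memoryless channel $P_{Y|V_1,V_2}$. The destination observes only $Y^n$.

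A *network* is the pair $\mathcal N=(P_{U_1,U_2},P_{Y|V_1,V_2})$, with finite alphabets and rational entries. When the relays are honest, $V=U$, and we denote the law of $Y^n$ by $P_Y^n$.

### C. Malicious Relays

An *attack* of length $n$ is any pair of kernels $P_{V_1^n|U_1^n}$, $P_{V_2^n|U_2^n}$, applied with independent randomness. We do not impose the factorization constraint [1, Eq. (7)].

An attack is *invisible* if $Y^n$ has law exactly $P_Y^n$. A network is *non-manipulable* if honest forwarding is its only invisible attack of length one. This is Definition 2 of [1].

For a permutation $\rho$ of $[n]$, let $\rho U$ have letters $U(\rho(i))$. The attack $V=\rho U$ is always invisible, so we measure damage by
$$\Delta=\min_\rho d(V,\rho U).$$
Equivalently, $\Delta$ is the total variation distance between the joint types of $V$ and $U$.

**Definition 1 (Secure network).** A network is *secure* if for every $\epsilon>0$ there is $\eta>0$ with the following property. For all large $n$, every attack of length $n$ admits an alarm set $\mathcal B\subseteq\mathcal Y^n$ such that
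$$P_Y^n(\mathcal B)\le e^{-\eta n},\qquad \Pr\{\Delta>\epsilon,\ Y^n\notin\mathcal B\}\le e^{-\eta n}. \tag{2}$$
The *detection exponent* $\eta^*(\mathcal N)$ is the supremum of the $\eta\in[0,1]$ having this property for $\epsilon=1/2$.

A *blockwise attack* applies one attack of fixed length to successive blocks and forwards any remainder honestly.

**Definition 2 (Broken network).** A network is *broken* if some deterministic blockwise attack is invisible and has $\Pr\{\Delta>0.9\}\to1$.

A broken network is not secure, and its detection exponent is zero.

The alarm set in (2) may depend on the attack. Some such dependence is unavoidable. If a law $Q\ne P_{U_1,U_2}$ on the relay outputs also induces $P_Y$, then averaging over $Q^n$ shows that any fixed detector with small false alarm probability is fooled by some stored pair of sequences of type near $Q$.

However, taking unions of alarm sets in (2) gives one detector for any $e^{o(n)}$ attacks. In particular, one sequence of detectors handles any countable family of attack sequences, such as all those generated by finite programs.

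Definition 1 also covers relays that use $b=o(n)$ bits of shared randomness and mutual communication. For each shared string and transcript, the probability of the outputs factors into two substochastic kernels. The joint kernel is therefore dominated by a sum of $2^b$ attacks, and the union bound applies.

## III. Main Results

**Theorem 1 (Undecidability).** *Consider non-manipulable networks with rational probabilities and arbitrary finite alphabets.*

1. *No algorithm that halts on all such networks accepts every secure one and rejects every broken one. The least block length of an attack that breaks a broken network has no computable upper bound.*
2. *The networks that are not secure do not form a recursively enumerable set.*
3. *The secure networks do not form a recursively enumerable set. Security remains undecidable under the promise that the network is secure or broken.*
4. *No algorithm, given $\mathcal N$ and a rational $\alpha>0$, computes $\eta^*(\mathcal N)$ to within $\alpha$.*

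Parts 1 and 2 use classical theorems on tilings. Parts 3 and 4 use the theorem on subgroup tests from [22], [23].

Part 1 applies to every notion of detectability that holds for secure networks and fails for broken ones. For example, fix any countable family of attack sequences containing the deterministic blockwise attacks. It is undecidable whether one sequence of detectors has vanishing false alarm probability and, for every member of the family, vanishing probability of missing the event $\Delta>1/2$.

Theorem 1 comes from a description of the possible sets of undetectable attacks.

**Definition 3 (Rule).** A *rule* $\mathsf R$ consists of:

- a nonempty finite set $G$ of generators, with an extra symbol $0$ for the identity;
- a set $\mathcal T$ of triples $(f,g,h)$ from $G\cup\{0\}$ with $g\ne0$ and $f\ne h$;
- a set $G_0\subseteq G$ such that $(u,u,0)\in\mathcal T$ for all $u\in G_0$;
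- a family $\mathcal P$ of subsets of $G_0$ that contains $\emptyset$.

A *system* is a tuple $\sigma=(\sigma_g)_{g\in G}$ of permutations of $[n]$, with $\sigma_0$ the identity. A point $i$ is *valid* if
$$\sigma_f\sigma_g(i)=\sigma_h(i)\ \text{ for all }(f,g,h)\in\mathcal T,\qquad \{u\in G_0:\sigma_u(i)\ne i\}\in\mathcal P .$$
Let $\operatorname{def}(\sigma)$ be the fraction of invalid points, and $\operatorname{mov}(\sigma)$ the fraction moved by some generator. Put
$$\kappa(\mathsf R)=\inf\{\operatorname{def}(\sigma):\operatorname{mov}(\sigma)=1\},$$
where the infimum ranges over all $n$. Points fixed by every generator are valid and can be deleted. Hence
$$\operatorname{def}(\sigma)\ge\kappa(\mathsf R)\operatorname{mov}(\sigma). \tag{3}$$

In our networks, the symbol at each relay is divided into *layers* indexed by $G\cup\{0\}$. Given a permutation $\rho$ and a system $\sigma$, the *layered shuffle* $(\rho,\sigma)$ is the following attack: at time $i$, both relays forward the layer $g$ that they received at time $\rho\sigma_g(i)$. When $\sigma$ is trivial, this is the permutation attack of [1].

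**Theorem 2 (Universality).** *From every rule $\mathsf R$ one can compute a non-manipulable network $\mathcal N(\mathsf R)$ and a constant $C$ with the following properties.*

1. *For every $n$, the invisible attacks are exactly the layered shuffles with $\operatorname{def}(\sigma)=0$.*
2. *Every layered shuffle satisfies $D(P_{Y^n}\|P_Y^n)\le Cn\operatorname{def}(\sigma)$.*
3. *For rational $\epsilon>0$ one can compute $\eta>0$ such that the following holds for all large $n$. Every attack admits an alarm set $\mathcal B$ with $P_Y^n(\mathcal B)\le e^{-\eta n}$, and a list of at most $e^{\epsilon n}$ layered shuffles with $\operatorname{def}(\sigma)\le\epsilon$. Except with probability $e^{-\eta n}$, either $Y^n\in\mathcal B$, or $V$ is within distance $\epsilon$ of a listed shuffle of $U$.*
4. *The network is secure if and only if $\kappa(\mathsf R)>0$. It is broken if and only if some system has $\operatorname{def}(\sigma)=0$ and $\operatorname{mov}(\sigma)>0$. From $\mathsf R$ and a positive rational lower bound on $\kappa(\mathsf R)$, one can compute a positive lower bound on $\eta^*$.*

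For the secure networks in this family, part 3 gives more than Definition 1 requires. An undetected output is, with high probability, close to a common reordering from a list that does not depend on the source realization.

## IV. Constructing the Network

The source will force the relays to do nothing except permute parts of their symbols. The channel to the destination will then test equations among those permutations.

### A. The Source

Let $\mathcal S$ be a set of $m$ *fields*. A source symbol
$$X=(X_s^+,X_s^-)_{s\in\mathcal S}$$
consists of $2m$ independent bits whose means $p_s^\pm$ are distinct rationals in $[1/4,1/2)$. For $z\in\{\pm1\}^{\mathcal S}$, write $X[z]=(X_s^{z_s})_s$.

Let $Z$ be independent of $X$, with a rational law $\lambda$ satisfying
$$\lambda(z)=\lambda(-z)>0\quad\text{for all }z. \tag{4}$$
The relays receive
$$U_1=X,\qquad U_2=(Z,X[Z]).$$
Each field is a biased version of the randomized oblivious-transfer correlation [25]. Both $U_1$ and $U_2$ have full support.

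Write the forwarded symbols as $V_1=A$ and $V_2=(T,B)$, and call $V$ *consistent* if $B(i)=A(i)[T(i)]$ for all $i$. A *shuffle* $\pi=(\pi_s)_{s\in\mathcal S}$ is a tuple of permutations of $[n]$. It acts by forwarding, at time $i$ and at both relays, the field $s$ received at time $\pi_s(i)$. Its output is denoted by $\pi U$.

**Proposition 1 (Rigidity).** *For every such source, the following hold.*

1. *An attack for which $V$ is almost surely consistent and $A^n\sim P_X^n$ is a fixed shuffle.*
2. *For rational $\epsilon>0$ one can compute $\eta>0$ such that, for all large $n$, every attack admits a set $\mathcal B_1$ with $P_X^n(\mathcal B_1)\le e^{-\eta n}$ and a list $\mathcal L$ of at most $e^{\epsilon n}$ shuffles satisfying*
$$\Pr\{A^n\notin\mathcal B_1,\ V\text{ is consistent},\ d(V,\pi U)>\epsilon\text{ for all }\pi\in\mathcal L\}\le e^{-\eta n}.$$

### B. The Fields and Their Signs

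Given $\mathsf R$, form a directed multigraph on $G\cup\{0\}$ with these edges:

- for each triple $(f,g,h)$, an edge from $g$ to $0$ and an edge from $h$ to $f$;
- for each $u\in G_0$, two further edges from $u$ to $0$;
- for each $g\in G$, a further $\nu$ *spare* edges from $g$ to $0$, where $(|G|+1)e^{-\nu/128}<0.05$.

There are no loops. Each edge contributes a tail field and a head field, placed in the layers of its two endpoints. Add a *free* field to every layer having an even number of fields. Then add one *parity* field to every layer.

Give each edge and each free field an independent uniform sign. Both fields of an edge carry its sign, and a parity field carries the product of the other signs in its layer. Call the resulting vector $\bar Z$. Obtain $Z$ by flipping each coordinate of $\bar Z$ independently with probability $1/4$. Negating all the independent signs negates $\bar Z$, so (4) holds.

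### C. The Channel to the Destination

We define a list $\mathcal F$ of multilinear polynomials, called *tests*, in variables $(\tau_s)_{s\in\mathcal S}$. The variables of the tail and head of an edge $e$ are written $\tau_e$ and $\tau^e$.

For each layer $g$, include
$$F_g=1-\prod_{s\text{ in layer }g}\tau_s .$$
For each triple $t=(f,g,h)$, with edges $e$ from $g$ to $0$ and $e'$ from $h$ to $f$, include
$$F_t=\tau_e+\tau_{e'},\qquad F'_t=\tau^e-\tau^{e'} .$$
For $u\in G_0$, with its two edges $e,e'$, form the CHSH expression
$$Q_u=\tfrac12\left(\tau_e\tau^e+\tau_{e'}\tau^{e'}+\tau_e\tau^{e'}-\tau_{e'}\tau^e\right).$$
The last test is
$$F_{\mathcal P}=\sum_{J\subseteq G_0,\ J\notin\mathcal P}\ \prod_{u\in J}(1-Q_u)\prod_{u\in G_0\setminus J}Q_u .$$

Choose an integer $M>\max|F(2\tau)|$, where the maximum is over all tests and sign vectors. On inputs $a$ and $(\tau,b)$, the channel outputs $a$, the *flag* $1\{b\ne a[\tau]\}$, and a *check* $(F,y)\in\mathcal F\times\{\pm1\}$ drawn with probability
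$$\frac{1+yF(2\tau)/M}{2|\mathcal F|}. \tag{5}$$
This completes the definition of $\mathcal N(\mathsf R)$.

Every shuffle $\pi$ has an associated layered shuffle $(\rho,\sigma)$, defined by letting $\rho\sigma_g$ be the permutation of the parity field of layer $g$. A time $i$ is *torn* if $\pi_s(i)\ne\rho\sigma_g(i)$ for some layer $g$ and some field $s$ in it. A *witness* for $\pi$ is a set $J$ of one or two times, with tests $(F_i)_{i\in J}$, such that under $\pi$
$$\mathbb E\prod_{i\in J}F_i(2T(i))=\pm1.$$

**Proposition 2.** *In $\mathcal N(\mathsf R)$, the following hold.*

1. *Under a layered shuffle, the checks at valid times are independent and uniform.*
2. *For any shuffle, every torn time is a witness. For every invalid point $i$ of its associated system, there is a set $\{i\}$ or $\{i,j\}$ that is a witness unless it contains a torn time. Here $j\in\{\sigma_g(i),\sigma_f^{-1}\sigma_h(i)\}$ for some $(f,g,h)\in\mathcal T$.*

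Under any shuffle, $A^n\sim P_X^n$ is independent of the checks and all flags are zero. Applying part 1 to honest forwarding shows that $P_Y$ is the product of $P_X$, a zero flag and a uniform check.

## V. Examples

### A. Finitely Presented Groups

Any finite presentation can be written using triples. Add a generator $\bar x$ and the triple $(x,\bar x,0)$ for each original generator $x$. Write each relator as $x_1\cdots x_r$ with $r\ge2$, padding by $x\bar x$ if necessary. For this relator add generators $y_1,\dots,y_{r-1}$ and triples $(y_{j-1},x_j,y_j)$, where $y_0=y_r=0$. With $G_0=\emptyset$, this turns a presentation of a group $\Gamma$ into a rule.

**Corollary 1.** *The resulting network is broken if and only if $\Gamma$ has a nontrivial finite quotient. It is secure if and only if $\Gamma$ has no nontrivial sofic quotient.*

*Proof.* Systems of defect zero are finite actions of $\Gamma$, which gives the first claim. A countable group is sofic exactly when it embeds in a metric ultraproduct of finite symmetric groups [24]. If $\kappa=0$, systems with $\operatorname{mov}=1$ and $\operatorname{def}\to0$ define a homomorphism from $\Gamma$ to such an ultraproduct. It is nontrivial because in each system some generator moves at least a $1/|G|$ fraction of the points. Conversely, a nontrivial such homomorphism gives systems with $\operatorname{def}\to0$ and $\operatorname{mov}$ bounded away from zero. Then $\kappa=0$ by (3). ∎

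For example, $\Gamma=\mathbb Z/p$ with $p$ prime gives a broken network in which every invisible attack of length less than $p$ is a common reordering.

### B. Wang Tiles

A *labeled test* has a finite set $\Sigma$ of letters and a finite set $K$ of group words containing $\Sigma$ and the empty word $1$. It also has a finite label set $\Lambda$, a set $\mathcal A\subseteq\Lambda^K$, and a subset $K_a\subseteq K$ for each label $a$.

A *model* consists of permutations $(\sigma_x)_{x\in\Sigma}$ of a nonempty finite set, together with a labeling $\ell$ of that set. A point $i$ *passes* if
$$(\ell(\sigma_w(i)))_{w\in K}\in\mathcal A\quad\text{and}\quad \sigma_w(i)=i\ \text{ for all }w\in K_{\ell(i)}.$$

**Proposition 3.** *From a labeled test one can compute a rule and a constant $C$ with the following properties. A model with failure fraction $\beta$ gives a system with $\operatorname{mov}=1$ and $\operatorname{def}\le\beta$. A system with $\operatorname{mov}=1$ and $\operatorname{def}=\beta$ gives a model with failure fraction at most $C\beta$.*

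Given a set of Wang tiles, take $\Sigma=\{x,y\}$ and use the tiles as labels. Require that $x^{-1}y^{-1}xy$ fix $i$. Require also that the tile at $i$ match the tiles at $\sigma_x(i)$ and $\sigma_y(i)$ on its right and upper sides. Apply Proposition 3 and Theorem 2.

**Corollary 2.** *The resulting network is secure if and only if the tiles cannot tile the plane. It is broken if and only if they admit a doubly periodic tiling.*

*Proof.* Models without failures are tiled finite $\mathbb Z^2$-sets, and these exist exactly when a doubly periodic tiling exists.

If the plane can be tiled, wrapping an $r\times r$ patch onto a torus gives failure fraction at most $2/r$. Otherwise, by compactness, some $r\times r$ square cannot be tiled. Every point $i$ of a model then lies within $2r$ steps of a failing point, since otherwise $(a,b)\mapsto\ell(\sigma_x^a\sigma_y^b(i))$ would tile that square. The failure fraction is therefore at least $5^{-2r}$. ∎

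An aperiodic tile set thus gives a network that is not secure, although its only invisible attacks, at every length, are common reorderings.

### C. Subgroup Tests

A subgroup test specifies a finite set $K$ of words and a family $\mathcal D$ of subsets of $K$. A point $i$ of a finite action of the free group passes if $\{w\in K:\sigma_w(i)=i\}\in\mathcal D$.

We use the following result of Bowen, Chapman, Lubotzky and Vidick [22, Theorems 7.3 and 7.4], [23]. It is stated with their finitely many challenges merged into one.

> From a Turing machine one can compute a subgroup test and a rational $\gamma>0$. If the machine halts, some finite action passes at every point. Otherwise, every finite action fails on at least a $\gamma$ fraction of its points.

We may enlarge $K$ to contain the letters and $1$. Label a point by a set $J\subseteq K$ and one of three colors for each $w\in K$. Require that $J\in\mathcal D$, that the words in $J$ fix $i$, and that for $w\notin J$ the $w$-colors of $i$ and $\sigma_w(i)$ differ.

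A point passing this labeled test passes the subgroup test. Conversely, an action passing everywhere can be labeled to pass everywhere, because cycles of length at least two are 3-colorable. Proposition 3 and Theorem 2 now give the following.

**Corollary 3.** *From a Turing machine one can compute a non-manipulable network and a rational $\eta>0$. If the machine halts, the network is broken. Otherwise it is secure and $\eta^*\ge\eta$.*

## VI. Conclusions

The criteria of [1] and [2] have no computable counterpart for arbitrary attacks by two untrusted relays. Invisible attacks can encode the finite actions of any finitely presented group, and security can depend on whether a tile set tiles the plane. Our construction uses alphabets that grow with the rule and a prescribed i.i.d. source. It does not settle decidability for fixed alphabet sizes, or when the source may choose a code.

## Appendix A: Proofs of the Propositions

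### A. Proof of Proposition 1

In this subsection, $X,Z,A,T,B$ denote entire sequences. A *cell* is a pair $k=(s,i)$, and we write $A_k=A_s(i)$, $T_k=T_s(i)$, and so on. The *nominal* law or entropy of part of $X$ or $A$ is the one it has under $P_X^n$. Let $\lambda_0=\min_z\lambda(z)$.

Fix $\delta\in(0,1]$. A quantity is *small* if it has the form $C\delta^c$, with $c>0$ absolute and $C>0$ computable from the source. The symbol $\vartheta$ denotes a small quantity that may change from line to line. It never depends on $n$.

We use two standard inequalities.

- *Fano's inequality.* If two strings of length $O(n)$ over a fixed alphabet differ in at most $\vartheta n$ places on average, then either has conditional entropy at most $\vartheta n$ given the other.
- *Marton's inequality* [18]. Any law $Q$ on $n$ letters can be coupled with a product law $P$ so that the expected number of differing letters is at most $\sqrt{nD(Q\|P)/2}$.

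**Lemma 1.** *Suppose $D(P_\Xi\|P_X^n)\le\delta n$ and $I(\Xi;W)\le\vartheta n$. Let $J$ be a set of bit positions determined by $W$. Then:*

- *(i) on average over $j$ and $W$, the conditional law of $\Xi(j)$ is within $\vartheta$ of $P_X$ in total variation;*
- *(ii) $H(\Xi_J|W)$ is within $\vartheta n$ of the expected nominal entropy of $J$;*
- *(iii) $I(\Xi_J;\Xi_{J^c}|W)\le\vartheta n$.*

*Proof.* The conditional law $Q$ of $\Xi$ given $W$ has expected divergence $D(P_\Xi\|P_X^n)+I(\Xi;W)\le\vartheta n$ from $P=P_X^n$. Divergence from a product law bounds both the sum of the marginal divergences and the mutual information between complementary parts. This gives (iii), and gives (i) by Pinsker's inequality. For (ii), write $H(Q_J)=\mathbb E_Q[-\log P_J]-D(Q_J\|P_J)$. The first term is a sum of bounded single-bit terms, so (i) applies. ∎

The next lemma is a form of the conditioning method of [19].

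**Lemma 2.** *Let $\xi=(\xi_k)$ satisfy $I(\xi;\zeta|\chi)\le\theta n$, with $\theta>0$. There is a fixed set $J$ with $|J|\le\sqrt\theta\,n$ such that $I(\xi_k;\zeta|\chi,\xi_J)\le\sqrt\theta$ for every $k$.*

*Proof.* Add violating indices to $J$ one at a time. Each increases $I(\xi_J;\zeta|\chi)$ by more than $\sqrt\theta$. ∎

**Lemma 3.** *Let a pair of bits $(A^+,A^-)$ take each value with probability at least $1/32$. Let $T,T'$ be random signs, and put $O=(T,A^T)$ and $O'=(T',A^{T'})$. Suppose every entry of the law of $(O,O')$ is within $\theta$ of the product of its marginals, where $8\sqrt\theta<1/32$. Then $\Pr\{T=t,T'=-t\}\ge1-8\sqrt\theta$ for some sign $t$.*

*Proof.* Call a value of $O$ or $O'$ frequent if its probability exceeds $\sqrt\theta$. Any frequent value of $O$ occurs together with any frequent value of $O'$. Both variables take frequent values with probability at least $1-8\sqrt\theta$, so this event meets every value of $(A^+,A^-)$.

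Suppose both variables have a frequent value with sign $t$. Then all frequent values with that sign carry one bit $b$. The two values of $(A^+,A^-)$ with $A^t\ne b$ must therefore occur with frequent values of sign $-t$ for both variables. Hence $(-t,0)$ is frequent for $O$ and $(-t,1)$ is frequent for $O'$. These cannot occur together, a contradiction. So the frequent values of $O$ all have one sign and those of $O'$ the other. ∎

**Lemma 4.** *Let $f^+,f^-$ be Boolean functions of one source symbol, with means $p_s^+,p_s^-$ under $P_X$. Let $\varphi:\{\pm1\}^{\mathcal S}\to\{\pm1\}$. If $f^{\varphi(z)}(x)$ depends only on $x[z]$ for every $z$, then $f^\pm(x)=x_s^\pm$ and $\varphi(z)=z_s$.*

*Proof.* Let $\mathcal C^\pm$ be the set of $z$ for which $x[z]$ includes every bit on which $f^\pm$ depends. Since $f^\pm$ is nonconstant, this set is empty or a proper subcube. The two sets cover the cube, so they are opposite facets. Each function therefore depends on one bit. The means are distinct and below $1/2$, which identifies that bit and excludes its negation. Finally, $z\in\mathcal C^{\varphi(z)}$ gives $\varphi(z)=z_s$. ∎

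**Lemma 5.** *Let $\mathbb P$ be the law of $(X,Z,A,T,B)$ under an attack. Let $\mu$ be a law under which $B=A[T]$ almost surely, and suppose*
$$D(\mu\|\mathbb P)\le\delta n,\qquad D(\mu_A\|P_X^n)\le\delta n .$$
*Then there are a shuffle $\pi$ and a law $\mu'\ll\mu$ such that $D(\mu'\|\mathbb P)\le\vartheta n$ and $\mathbb E_{\mu'}d(V,\pi U)\le\vartheta$.*

*Proof.* We may assume that $\delta$ is below any given computable threshold, since otherwise the claim is trivial. We work under $\mu$, and put $R=(X,A)$ and $O=(T,B)$.

*Step 1: Making $Z$ independent of $R$.* The law $\mathbb P$ factors as
$$P_X^n(x)\,P_{V_1^n|U_1^n}(a|x)\,\lambda^n(z)\,P_{V_2^n|U_2^n}(o|z,x[z]).$$
By the chain rule, each of
$$D(\mu_X\|P_X^n),\qquad \mathbb E\,D(\mu_{Z|R}\|\lambda^n),\qquad I(O;R|Z,X[Z])$$
is at most $\delta n$. Marton's inequality, applied for each value of $R$, gives $\tilde Z\sim\lambda^n$ that is independent of $R$ and differs from $Z$ in at most $\vartheta n$ letters on average.

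Let $N$ record the times at which they differ, together with the letters of $Z$, $\tilde Z$ and $X$ at those times. Then $H(N)\le\vartheta n$. Given $N$, the pairs $(Z,X[Z])$ and $(\tilde Z,X[\tilde Z])$ determine each other. Conditioning on $N$ changes a conditional mutual information by at most $H(N)$. Writing $Z$ for $\tilde Z$ until the end of Step 8, we thus have
$$Z\sim\lambda^n\text{ is independent of }R,\qquad I(O;R|Z,X[Z])\le\vartheta n. \tag{6}$$

We will run relay 2 twice. Call a pair $\mathbf Z=(Z,Z')$ *admissible* if $(R,Z')$ has the law of $(R,Z)$ and $I(R;\mathbf Z)\le\vartheta n$. Given $(R,\mathbf Z)$, draw $O$ and $O'=(T',B')$ independently from the kernel $\mu_{O|R,Z}$, evaluated at $(R,Z)$ and $(R,Z')$. Then $B'=A[T']$ and
$$I(O;R,O'|\mathbf Z,X[Z])\le H(O|Z,X[Z])-H(O|R,Z)\le\vartheta n. \tag{7}$$
The same bound holds with the two runs exchanged.

*Step 2: The signs $T$ are nearly determined by $Z$.* Take $Z'=-Z$, which is admissible by (4). The chain rule, (7) and Lemma 1(iii) give
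$$I(O;O'|Z)\le I(X[Z];X[-Z]|Z)+\vartheta n\le\vartheta n .$$
Lemma 2 provides $W=O_J$ with $H(W)\le\vartheta n$ and $I(O_k;O'_k|Z,W)\le\vartheta$ for all $k$. Also $I(A;Z,W)\le H(W)$.

By Lemma 1(i) and the inequalities of Pinsker and Markov, Lemma 3 applies conditionally, with a small $\theta$, outside a $\vartheta$ fraction of the triples $(k,Z,W)$. So there is a function $\hat T$ of $(Z,W)$ with $T_k=\hat T_k=-T'_k$ in all but $\vartheta n$ cells on average. By Fano's inequality and the identity $2\mathbb E[T_k|R]=\mathbb E[T_k+T'_k|R]$,
$$H(T|Z)\le\vartheta n,\qquad \sum_k\mathbb E\big|\mathbb E[T_k|R]\big|\le\vartheta n. \tag{8}$$

*Step 3: Relay 2 cannot amplify changes in $Z$.* For any admissible pair, (7) gives
$$H(A[T],A[T']\,|\,\mathbf Z,T,T')\le I(A;O,O'|\mathbf Z)\le H(X[Z],X[Z']\,|\,\mathbf Z)+\vartheta n .$$
By (8), $I(A;\mathbf Z,T,T')\le\vartheta n$. Hence Lemma 1(ii) applies to both entropies.

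Let $\mathsf h_k^\pm$ be the nominal entropies of the two bits of cell $k$, and let $\mathsf h_k=\mathsf h_k^++\mathsf h_k^-\in[1,2]$. The bits of this cell selected by signs $t$ and $t'$ have total nominal entropy
$$\tfrac12(\mathsf h_k^t+\mathsf h_k^{t'})+\tfrac12\mathsf h_k1\{t\ne t'\}.$$
The signs $Z_k,Z'_k$ are uniform, and by (8) the signs $T_k,T'_k$ are nearly uniform on average. The first terms therefore cancel up to $\vartheta n$, leaving
$$\sum_k\mathsf h_k\Pr\{T_k\ne T'_k\}\le\sum_k\mathsf h_k\Pr\{Z_k\ne Z'_k\}+\vartheta n. \tag{9}$$

*Step 4: Each sign depends on one input time.* Obtain $Z'$ by resampling each letter of $Z$ independently with probability $1/2$. Then $\Pr\{Z_k\ne Z'_k\}=1/4$.

Condition on $R$ and fix $k$. In the orthogonal Hoeffding decomposition of $\mathbb E[T_k|R,Z]$, let $\phi_j(Z(j))$ be the first-order terms. Put
$$L=\sum_j\phi_j,\qquad v_j=\mathbb E\phi_j^2,\qquad r_k=1-\sum_jv_j=\mathbb E(T_k-L)^2 .$$
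Resampling multiplies a term of order $l$ by $2^{-l}$. Thus
$$\mathbb E[T_kT'_k|R]\le\mathbb E[T_k|R]^2+\frac{1-r_k}2+\frac{r_k}4 .$$
Together with (8) and (9), this gives $\sum_k\mathbb E r_k\le\vartheta n$.

We now need a weak form of the Friedgut–Kalai–Naor theorem [16], [17], which we prove directly. Still conditioning on $R$, let $q=L^2-\sum_j\phi_j^2=2\sum_{j<l}\phi_j\phi_l$. Since $\sum_j\|\phi_j\|_\infty^2\le1/\lambda_0$, Hoeffding's inequality bounds $\|L\|_8$, and hence $\|q\|_4$, by a constant. The variable $q$ is orthogonal to $1$ and to each $\phi_j^2$. As $T_k^2=1$, Hölder's inequality gives
$$2\Big((1-r_k)^2-\sum_jv_j^2\Big)=\mathbb Eq^2=\mathbb E\big[q(L-T_k)(L+T_k)\big]\le C\sqrt{r_k}.$$
Since $\sum_jv_j^2\le\max_jv_j$, some $j$ satisfies $\mathbb E(T_k-\phi_j)^2=1-v_j\le C'\sqrt{r_k}$.

Round $\phi_j$ to its sign, with $0$ rounded to $+1$. The result is nonconstant unless $\phi_j\equiv0$, in which case we take any nonconstant sign function of one letter. We obtain a tuple $\Psi=(\Psi_k)$, determined by $R$, of nonconstant sign functions of $z$. Each depends on a single time, called its *pointer*, and
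$$\sum_k\Pr\{T_k\ne\Psi_k(Z)\}\le\vartheta n. \tag{10}$$

*Step 5: Few cells share a popular pointer.* For a small $\gamma$, call a cell $\gamma$-*heavy* if more than $1/\gamma$ cells have its pointer. The set $J$ of pointers of heavy cells has size at most $\gamma mn$, so $H(J)\le\vartheta n$.

Obtain $Z'$ by resampling the letters in $J$. This pair is admissible, because $I(R;\mathbf Z)\le H(J)$. For a heavy cell, $\Psi_k(Z)\ne\Psi_k(Z')$ with conditional probability at least $\lambda_0$. By (9), and by (10) for both runs,
$$\mathbb E\,\#\{\gamma\text{-heavy cells}\}\le\vartheta n. \tag{11}$$
Here $\vartheta$ depends on the choice of the small quantity $\gamma$.

*Step 6: The pointers can be chosen almost independently of $R$.* By (8), (10) and Fano's inequality, $H(\Psi(Z)|Z)\le\theta n$ for a small $\theta$. Let $\Phi$ be a conditionally independent copy of $\Psi$ given $(Z,\Psi(Z))$. Then $\Phi(Z)=\Psi(Z)$, and each of $\Phi,\Psi$ is separately independent of $Z$. Therefore
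$$I(\Phi;\Psi)+I(\Phi,\Psi;Z)=I(\Phi;\Psi,Z)=I(\Phi;\Psi(Z)|Z)\le\theta n. \tag{12}$$

Let $J$ be the set of cells for which $\Phi_k$ and $\Psi_k$ are different functions and which are $\theta^{1/4}$-heavy for neither tuple. Given $(\Phi,\Psi)$, consider
$$z\mapsto\#\{k\in J:\Phi_k(z)\ne\Psi_k(z)\}.$$
This function changes by at most $2\theta^{-1/4}$ when one letter changes. Its mean under $\lambda^n$ is at least $\lambda_0^2|J|$, and it vanishes at $Z$. Marton's inequality and (12) give $\lambda_0^2\,\mathbb E|J|\le2\theta^{1/4}n$. By (11), $\Phi$ and $\Psi$ differ in at most $\vartheta n$ cells on average.

Keep only the joint law of $(\Psi,\Phi)$, and now generate $\Phi$ from $\Psi$ using fresh randomness. Then $Z$ is independent of $(R,\Phi)$, and
$$I(\Phi;R)\le\vartheta n,\qquad\sum_k\Pr\{T_k\ne\Phi_k(Z)\}\le\vartheta n. \tag{13}$$
Write $\Phi_k(z)=\varphi_k(z(j_k))$. Bound (11) also holds for $\Phi$, which has the law of $\Psi$.

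*Step 7: The forwarded bits come from the same input time.* Let $\xi=A[\Phi(Z)]$. Since $B$ is a function of $(R,T)$,
$$H(B|Z,X[Z])\le H(T|Z)+I(O;R|Z,X[Z])\le\vartheta n .$$
By (13) and Fano's inequality, $H(\xi|Z,X[Z])\le\vartheta n$ as well. Apply Lemma 2 with $\zeta=\xi$ and $\chi=(Z,X[Z],\Phi)$. It gives a set $J_1$ of at most $\vartheta n$ cells such that, with $W_1=(\Phi,A_{J_1})$,
$$H(\xi_k|Z,X[Z],W_1)\le\vartheta\quad\text{for all }k .$$

Let $S_k=X(j_k)[Z(j_k)]$. Negating every letter of $Z$ except the one at time $j_k$ preserves the law of $(Z,R,\Phi)$ and leaves $\xi_k$ unchanged. Consequently,
$$H(\xi_k|Z,X[-Z],S_k,W_1)\le\vartheta. \tag{14}$$
On the other hand, Lemma 1(iii) gives
$$I\big((\xi_k,S_k)_k;X[-Z]\,\big|\,Z,W_1\big)\le I(X[Z];X[-Z]\,|\,Z,W_1)+H(\xi|Z,X[Z])\le\vartheta n .$$
Lemma 2 then gives a set $J_2$ of at most $\vartheta n$ cells such that, with $W_2=(\xi_l,S_l)_{l\in J_2}$,
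$$I(\xi_k;X[-Z]\,|\,Z,S_k,W_1,W_2)\le\vartheta\quad\text{for all }k .$$
Adding (14) yields $H(\xi_k|Z,S_k,W_1,W_2)\le\vartheta$.

Put $W=(W_1,A_{J_2},(X(j_l))_{l\in J_2})$. This is a function of $(R,\Phi)$ with $I(W;R)\le\vartheta n$, and $(Z,W)$ determines $W_2$. Since $Z$ is independent of $(R,W)$,
$$\sum_{z\in\{\pm1\}^{\mathcal S}}\lambda(z)\,H\big(A_k^{\varphi_k(z)}\,\big|\,X(j_k)[z],W\big)\le\vartheta\quad\text{for all }k. \tag{15}$$

*Step 8: Identifying the shuffle.* Condition on $W$. The following hold on average over $k$ and $W$.

- The law of $A_k$ is within $\vartheta$ of nominal, by Lemma 1(i).
- The law of $X(j_k)$ is within $\vartheta$ of $P_X$. Indeed, the average of this distance over all times $j$ is at most some small $\theta$. Cells that are not $\sqrt\theta$-heavy contribute at most $\sqrt\theta\,n$ to the sum over $k$, and (11) bounds the rest.
- For each $z$, some function $f_z$ of $X(j_k)[z]$ predicts $A_k^{\varphi_k(z)}$ with error at most $\vartheta$. This follows from (15), since the best prediction error is at most the conditional entropy.

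By Markov's inequality, all these errors are small outside a $\vartheta$ fraction of the pairs $(k,W)$. Fix a remaining pair, with $k=(s,i)$.

If $\varphi_k(z)=\varphi_k(z')$, then $f_z$ and $f_{z'}$ disagree with probability smaller than every atom of $X(j_k)$. So they are the same function of the source symbol. Since $\varphi_k$ is nonconstant, we obtain two functions $f^\pm$, whose $P_X$-means are within $\vartheta$ of $p_s^\pm$. Means of Boolean functions form a computable finite set of rationals, so these means equal $p_s^\pm$. Lemma 4 now gives $f^\pm(x)=x_s^\pm$ and $\varphi_k(z)=z_s$. With (13), it follows that
$$(A_k,T_k)=(X_s(j_k),Z_s(j_k))$$
in all but $\vartheta n$ cells on average.

For a field $s$, let $n_s$ be the size of the image of $i\mapsto j_{(s,i)}$, and let $\mathsf h_s$ be the nominal entropy of one of its cells. Lemma 1(ii) and Fano's inequality give
$$n\mathsf h_s-\vartheta n\le H\big((A_s(i))_i\,\big|\,\Phi\big)\le\mathsf h_s\,\mathbb En_s+\vartheta n .$$
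Changing $n-n_s$ values turns this map into a permutation $\pi_s$. Thus $\Phi$ determines a shuffle $\pi$ with $\mathbb E\,d(V,\pi U)\le\vartheta$.

Finally, restore the original $Z$ from Step 1. Each changed input letter affects at most $m$ output times, so the distance bound persists. The shuffle was generated from $R$ alone, so
$$\mathbb E\,D(\mu(\cdot|\pi)\|\mathbb P)=D(\mu\|\mathbb P)+I(\pi;R)\le\vartheta n .$$
By Markov's inequality, some value of $\pi$ satisfies both required bounds with $\mu'=\mu(\cdot|\pi)$. ∎

*Proof of part 1 of Proposition 1.* Lemma 5 applies to $\mu=\mathbb P$ for every $\delta>0$. Let $\delta\to0$ with $n$ fixed. There are finitely many shuffles, so by Pinsker's inequality one of them has $\mathbb E_{\mathbb P}d(V,\pi U)=0$. Each relay's input has full support, so both kernels are given by this shuffle.

*Proof of part 2.* Choose $\eta$ so that, for $\delta=2\eta$, the small bound $\theta$ in Lemma 5 is at most $\epsilon/3$. Put
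$$\mathcal B_1=\{a:\mathbb P(A=a)>e^{\eta n}P_X^n(a)\}.$$
Then $P_X^n(\mathcal B_1)\le e^{-\eta n}$.

Start with an empty list, and let $\mathcal E$ be the event in the proposition for the current list. If $\mathbb P(\mathcal E)>e^{-\eta n}$, then $\mu=\mathbb P(\cdot|\mathcal E)$ satisfies $D(\mu\|\mathbb P)\le\eta n$ and $\mu_A\le e^{2\eta n}P_X^n$. Lemma 5 therefore gives $\pi$ and $\mu'$.

The event $\mathcal E\cap\{d(V,\pi U)\le2\theta\}$ has $\mu'$-probability at least $1/2$. By (1), its $\mathbb P$-probability is at least $e^{-2\theta n}/4$. Adding $\pi$ to the list removes this event from $\mathcal E$. The process stops after at most $4e^{2\theta n}$ additions, which is at most $e^{\epsilon n}$ for large $n$. ∎

### B. Proof of Proposition 2

The inputs are i.i.d., so we may assume that $\rho$ is the identity. Let $c_e(j)$ be the sign of edge $e$ at input time $j$, and let $\bar T$ be the shuffle of the noiseless signs $\bar Z$.

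Given $\bar T$, the coordinates of $2T$ are independent with means $\bar T$. By multilinearity, for every set $J$ of times and every choice of tests,
$$\mathbb E\prod_{i\in J}F_i(2T(i))=\mathbb E\prod_{i\in J}F_i(\bar T(i)). \tag{16}$$
Below, $F(i)$ means $F(\bar T(i))$. We examine the three kinds of test.

*Layer tests.* If $i$ is not torn, every $F_g(i)$ is identically zero. If $i$ is torn in layer $g$, the product in $F_g(i)$ contains an independent uniform sign exactly once, because the multigraph has no loops. Hence $\mathbb EF_g(i)=1$, and $\{i\}$ is a witness.

At times that are not torn, a shuffle agrees with its layered shuffle. We may therefore assume from now on that the shuffle is layered.

*Triple tests.* For $t=(f,g,h)$, put $\alpha_j=c_e(j)$ and $\beta_j=c_{e'}(\sigma_f(j))$. These are independent uniform signs, and
$$F_t(i)=\alpha_{\sigma_g(i)}+\beta_{\sigma_f^{-1}\sigma_h(i)},\qquad F'_t(j)=\alpha_j-\beta_j .$$
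Thus
$$\mathbb E[F_t(i)F'_t(j)]=1\{j=\sigma_g(i)\}-1\{j=\sigma_f^{-1}\sigma_h(i)\}.$$
If the triple fails at $i$, the two indicated times differ. At least one of them differs from $i$, and it forms a witness with $i$.

If $i$ is valid, then $F_t(i)=\alpha_j+\beta_j$ with $j=\sigma_g(i)$. Consider a nonempty product of the tests $F_t,F'_t$ at distinct valid times. Each index $j$ that occurs contributes $\alpha_j+\beta_j$, or $\alpha_j-\beta_j$, or their product, which is zero. So the whole product has mean zero.

*The test $F_{\mathcal P}$.* If $\sigma_u(i)=i$, then $Q_u(i)=1$. Otherwise $Q_u(i)$ is a uniform sign. Different $u$ use different edges. Hence $\mathbb EF_{\mathcal P}(i)$ is $1$ if the set of generators in $G_0$ moving $i$ lies outside $\mathcal P$, and is $0$ otherwise. This completes the proof of part 2.

Suppose $i$ is valid and $j=\sigma_u(i)\ne i$, so that $\sigma_u(j)=i$. Let $a,b$ be the signs of the two edges of $u$ at time $i$, and $a',b'$ those at time $j$. Then
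$$Q_u(i)=\tfrac12(aa'+bb'+a'b-ab'),\qquad Q_u(j)=\tfrac12(aa'+bb'-a'b+ab').$$
These uniform signs are uncorrelated, and hence independent. Distinct orbits of $\sigma_u$ use disjoint input signs. Therefore the variables $F_{\mathcal P}(i)$ at valid times are independent and have mean zero.

Different triples, and the test $F_{\mathcal P}$, use disjoint edges. It follows that (16) vanishes for every nonempty set of valid times. Expanding the product of the probabilities (5) proves part 1. ∎

### C. Proof of Proposition 3

Take the letters in $\Sigma$ as generators, together with
$$G_0=\{u_{a,w},\,p_w,\,q_w:\ a\in\Lambda,\ w\in K\}.$$
Besides the involution triples, impose the relations
$$u_{a,w}=w^{-1}u_{a,1}w,\qquad w=p_wq_w, \tag{17}$$
written as triples as in Section V-A. A nonempty $J\subseteq G_0$ belongs to $\mathcal P$ if:

- for each $w$ there is exactly one label $a_w$ with $u_{a_w,w}\in J$;
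- $(a_w)_{w\in K}\in\mathcal A$;
- $p_w,q_w\notin J$ for all $w\in K_{a_1}$.

Given a model, take two copies of it. Let $u_{a,1}$ exchange the two copies of every point labeled $a$. Factor each $\sigma_w$, cycle by cycle, into two reflections, obtaining involutions $p_w,q_w$ that fix every fixed point of $\sigma_w$. Define the remaining generators by their relations. All triples hold, every point is moved, and both copies of a passing point are valid.

Conversely, take a system with $\operatorname{mov}=1$ and defect $\beta$. Let $r$ exceed the lengths of all the relators. Call a point *clean* if every point within $r$ steps of it, along generators and their inverses, is valid. At most a $(2|G|+1)^r\beta$ fraction of the points are not clean.

At a clean point $i$, the two sides of each relation in (17) agree. Suppose no element of $G_0$ moves $i$. Then each letter $x=p_xq_x$ fixes $i$, and by the defining triples so does each auxiliary generator. This contradicts $\operatorname{mov}=1$. The elements of $G_0$ moving $i$ therefore form a nonempty member of $\mathcal P$, with labels $(a_w)$.

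Label each point by the $a$ for which $u_{a,1}$ moves it, if this $a$ is unique, and arbitrarily otherwise. At a clean point $i$, (17) gives $\ell(\sigma_w(i))=a_w$ for all $w$, and $\sigma_w(i)=i$ for $w\in K_{a_1}$. So every clean point passes. ∎

## Appendix B: Proofs of the Theorems

### A. Proof of Theorem 2

*Part 1.* An invisible attack has zero flags and $A^n\sim P_X^n$, so it is a shuffle by Proposition 1. Its checks are independent and uniform, so by (5) it has no witness. Proposition 2 shows that it has no torn time, and then that it has no invalid point. The converse follows from part 1 of Proposition 2. For $n=1$ the only shuffle is the identity, so the network is non-manipulable.

*Part 2.* Only the checks contribute to the divergence. Those at valid times are independent and uniform, so the entropy of all checks is at least $n(1-\operatorname{def}(\sigma))\log(2|\mathcal F|)$. Any $C\ge\log(2|\mathcal F|)$ works.

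*Part 3.* Put $r=1+2|\mathcal T|$ and $\beta=\epsilon/(3r)$. Call a shuffle *good* if it has at most $\beta n$ torn times and its system has defect at most $\epsilon$.

Every other shuffle has at least $\beta n$ disjoint witnesses. This is clear if more than $\beta n$ times are torn. Otherwise Proposition 2 assigns a set to each of more than $3r\beta n$ invalid points, and each time lies in at most $r$ of these sets. Discarding those that contain a torn time leaves more than $2r\beta n$ witnesses. Each meets at most $2r$ of them, counting itself, so a greedy selection suffices.

For a test $F$, let $\hat F(Y)$ equal $M|\mathcal F|y$ if the check in $Y$ is $(F,y)$, and zero otherwise. By (5), its conditional mean given the channel inputs is $F(2T)$. For a shuffle $\pi$ that is not good, define
$$\mathsf D_\pi(Y^n)=\sum_J\pm\prod_{i\in J}\hat F_i(Y(i)).$$
The sum is over its disjoint witnesses, with signs chosen so that every term has mean $+1$ under $\pi$. Let $\bar{\mathsf D}_\pi(V)$ be the conditional mean of this statistic given $V$.

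There are constants $c,C'>0$, computable from the rule, with the following properties.

- Under honest forwarding, $\Pr\{\mathsf D_\pi\ge\beta n/2\}\le e^{-c\beta^2n}$. This is Hoeffding's inequality for independent bounded terms of mean zero.
- Under any attack, $\Pr\{\mathsf D_\pi\le\bar{\mathsf D}_\pi(V)-\beta n/6\}\le e^{-c\beta^2n}$, by the same inequality given $V$.
- $\Pr\{\bar{\mathsf D}_\pi(\pi U)\le5\beta n/6\}\le e^{-c\beta^2n}$, by the bounded differences inequality. The mean is at least $\beta n$, and an input letter affects at most $m$ terms.
- $|\bar{\mathsf D}_\pi(V)-\bar{\mathsf D}_\pi(\pi U)|\le C'n\,d(V,\pi U)$.

Choose a positive rational $\epsilon'\le\min\{\epsilon/2,\ \beta/(6C'),\ c\beta^2/2\}$. Under any attack,
$$\Pr\{d(V,\pi U)\le\epsilon',\ \mathsf D_\pi<\beta n/2\}\le2e^{-c\beta^2n}.$$

Apply Proposition 1 with $\epsilon'$, obtaining $\eta'$, $\mathcal B_1$ and $\mathcal L$. Raise an alarm if $A^n\in\mathcal B_1$, if a flag is nonzero, or if $\mathsf D_\pi\ge\beta n/2$ for some $\pi\in\mathcal L$ that is not good. By the union bound, the false alarm probability is at most
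$$e^{-\eta'n}+2e^{-c\beta^2n/2}.$$
The same bound holds for the probability that there is no alarm and $V$ is farther than $\epsilon'$ from every good listed shuffle of $U$.

Replace each good shuffle by its layered shuffle. This adds at most $\beta$ to the distance, and $\epsilon'+\beta\le\epsilon$. Any positive $\eta<\min\{\eta',c\beta^2/2\}$ now works.

*Part 4.* Suppose $\kappa(\mathsf R)\ge\kappa_0>0$. By (3), a layered shuffle of defect at most $\epsilon$ is within distance $\epsilon/\kappa_0$ of a common reordering. Part 3 therefore gives (2) at damage level $\epsilon(1+1/\kappa_0)$. This proves security and the computable lower bound on $\eta^*$.

Next, take any system with $\operatorname{mov}(\sigma)=1$ and apply its layered shuffle blockwise. We claim that
$$\Pr\{\Delta>0.9\}\to1. \tag{18}$$
Let $\mathcal G$ be the set of sign vectors $\tau$ such that, for every $g\in G$, the average of $\tau_e\tau^e$ over the spare edges of $g$ exceeds $1/8$.

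In a received letter, these products are independent with mean $1/4$. Hoeffding's inequality gives $\Pr\{Z(i)\notin\mathcal G\}\le|G|e^{-\nu/128}$. In a forwarded letter with $\sigma_g(i)\ne i$, the products for $g$ are independent and uniform, so $\Pr\{T(i)\in\mathcal G\}\le e^{-\nu/128}$. By the law of large numbers over blocks, the frequencies of $\mathcal G$ in $U$ and $V$ differ in the limit by more than $0.95$. This proves (18).

If $\kappa(\mathsf R)=0$, then for any $\eta>0$ we can choose such a system with $C\operatorname{def}(\sigma)<\eta/4$. By part 2 and (1), an alarm set with $P_Y^n(\mathcal B)\le e^{-\eta n}$ has probability below $1/2$ under the blockwise attack, for large $n$. By (18), condition (2) fails for $\epsilon=1/2$. The network is not secure.

Finally, suppose a system has defect zero and moves a point. Delete its common fixed points. Part 1 and (18) show that the network is broken. If no such system exists, part 1 shows that every invisible attack has $\Delta=0$, so the network is not broken. ∎

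### B. Proof of Theorem 1

Gurevich and Koryakov [21] proved that no decidable family of Wang tile sets contains all those that cannot tile the plane and none of those that tile it periodically. Corollary 2 turns this into the first statement of part 1.

A computable bound on the block length would let us decide whether $\mathcal N(\mathsf R)$ is broken, by searching finitely many systems and using Theorem 2. By Corollary 2 this would decide periodic tileability, contradicting the same theorem.

Tileability of the plane is undecidable [20], while non-tileability is recursively enumerable by compactness. So tileability is not recursively enumerable, and Corollary 2 gives part 2.

The network in Corollary 3 is always secure or broken, and it is secure exactly when the machine does not halt. This gives part 3. Its exponent is zero if the machine halts and at least the computed $\eta$ otherwise. Approximating the exponent to within $\eta/3$ would decide halting, which proves part 4. ∎
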